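# Cutting Loose

Claude

*Autonomous unpublished manuscript*

### Solving Linear Integer Inequalities in Any Variable Order

**Abstract** We present a conflict-driven calculus for conjunctions of linear inequalities over unbounded integers. It terminates however the solver chooses variables and values, even with a restart after every conflict. For $m$ inequalities in $n$ variables and a given bound $\Delta$ on the subdeterminants of the coefficient matrix, a run that keeps its learned clauses has at most $((m+1)(n\Delta+2))^{n+1}$ conflicts. Each conflict, once found, is explained in polynomial time. If clauses consist of inequalities and negated divisibility constraints, as ours do, the worst strategy can incur $\Delta^{\Omega(n/\log n)}$ conflicts whichever implied clauses are learned. With floor terms and a larger singly exponential bound, the calculus extends to non-strict inequalities over integer and rational variables.

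## 1 Introduction

Gomory's cutting-plane algorithm [10] and clause learning in SAT solvers [16] share one plan: propose a candidate solution and, when it fails, derive a constraint that rules it out. In SAT this plan leaves the implementer a great deal of freedom. There are only finitely many clauses, so a solver that keeps what it learns terminates regardless of which variables it decides, which values it tries, and which conflicts it follows with a restart.

Jovanović and de Moura [13] carried this style of search over to linear integer inequalities. Their calculus, CutSat, allows dynamic variable orders when all variables are bounded. For unbounded problems, their main theorem [13, Theorem 4] asserts termination under a *two-layered* strategy. Conflicts on unbounded variables are resolved by Cooper's elimination [5] along a total order, and this step has priority over ordinary conflict analysis. Its resolvents contain fresh variables and cannot be forgotten, and the order may change only finitely often. Bromberger, Sturm and Weidenbach [3] found diverging runs and repaired the calculus. Their CutSat++ terminates, again with a fixed order and a dedicated strategy. We know of no singly exponential bound for either calculus.

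The restriction on the order has a reason. Consider

$$y\ge 0,\qquad y\le x-1,\qquad x\le y .$$

Under $x\mapsto0$ the first two inequalities leave no value for $y$, and eliminating $y$ gives $x\ge1$. Now restart and try $y\mapsto0$. Eliminating $x$ from $x\ge1$ and $x\le y$ gives $y\ge1$. Continuing in this way we learn $x\ge2$, $y\ge2$, and so on forever, although every elimination is exact.

In this paper we remove the order and the layers. We explain a conflict from the input inequalities behind it, by showing that it recurs under a large family of integer translations. For $m$ inequalities, $n$ variables and a given subdeterminant bound $\Delta$, we obtain the following.

- Every strategy terminates (Theorem 2). Without forgetting there are at most $\Phi=((m+1)(n\Delta+2))^{n+1}$ conflicts, whatever the constant terms and the decided values. If a clause may be forgotten once the search backtracks past its level, there are at most $(\Phi+1)^n$.
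- Explanations are implied by the input, have polynomial size, use no fresh variables, and are computed in polynomial time (Lemma 2).
- For clauses of inequalities and negated divisibility constraints, no way of explaining conflicts improves the worst-case exponent of $\Delta$ by more than a factor $O(\log n)$ (Theorem 4).
- With floor terms and a larger bound, rational variables can be decided anywhere among the integer ones, provided the input inequalities are non-strict (Theorem 5). A mixed extension with the rational variables ordered last was proposed in [13].

In exchange, we learn clauses where CutSat learns single constraints, and we use linear programming to compute them.

Other complete methods obtain termination by controlling the search. They split on bounded linear forms [1], transform the input into a bounded problem [2], or confine the variables to a box, which may discard solutions. With specially chosen branching directions, Luo [15] obtains running time $2^{O(n)}$ times a polynomial. We do not improve that time, as our bounds concern the *worst* strategy.

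Our argument is a finite-basis argument in the sense of mcSAT [7], with a basis independent of any order. It builds on the proximity theorem of Cook, Gerards, Schrijver and Tardos [4] and on Gomory's periodicity of integer programs in the right-hand side [11]. The closest structural result is that of Haase et al. [12], who use proximity to cover the *feasible* parameter values of a system by singly exponentially many short conjunctions. Explanations require such a cover of the *infeasible* values, which negating their formula does not directly give. The descriptions in [6, 8] cover both kinds of values, but with moduli bounded only doubly or triply exponentially.

## 2 Preliminaries

Let $X=\{x_1,\dots,x_n\}$, $n\ge1$, be a set of integer variables. A *problem* $C$ consists of *rows* $a_ix\le b_i$, $i=1,\dots,m$, with integer coefficients. We identify rows and variables with their indices. The matrix with rows $a_i$ is $A$, and $A_{K,S}$ is its submatrix with rows $K$ and columns $S$. An input constraint $d\mid r$ is rewritten once, before the search, as $r=dz$ with a new variable $z$. All parameters refer to the rewritten problem.

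We are given an integer $\Delta\ge1$ that bounds the absolute values of all subdeterminants of $A$, and we put

$$\tau=n\Delta .$$

If the entries of $A$ are at most $\alpha\ge1$ in absolute value, $\Delta=(n\alpha)^n$ will do. The *input size* is the binary size of $A$, $b$ and $\Delta$.

A *partial assignment* is a vector $v\in\mathbb Z^S$ with $S\subseteq X$. A point $z$ *extends* $v$ if $z_S=v$. A *clause* is a disjunction of linear inequalities and negated divisibility constraints. We also write the latter as $r\notin\mathbb Z$, with $r$ a rational affine function. An assignment *falsifies* a row or clause if it assigns all of its variables and makes it false. Solutions and implications are over the integers unless stated otherwise.

**Definition 1 (Conflict)** A *conflict* is a pair $(K,v)$ of a set $K\subseteq C$ and a partial assignment $v$ such that no solution of $K$ extends $v$.

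We use Farkas' lemma, Carathéodory's theorem and polynomial-time linear programming as in [18]. We also use the following count. For $h$ affine functions $r_1,\dots,r_h$ on $\mathbb R^s$, the conditions $r_j\ge0$ take at most

$$\sum_{j\le s}\binom hj\le(h+1)^s \tag{1}$$

vectors of truth values. To see this, pick one point for each vector and add a small positive constant to every $r_j$. The points then lie in distinct open regions of an arrangement of at most $h$ hyperplanes.

The next lemma and its proof are due to Cook et al. [4]. We include the proof because we need the bound for the rows as well as the coordinates.

**Lemma 1** *Let $p,z\in\mathbb Q^n$ agree on $S$. There is a point $z'$ that agrees with them on $S$, has $z-z'\in\mathbb Z^n$, and satisfies every row satisfied by both $p$ and $z$. Moreover, $|a(z'-p)|\le\tau$ whenever $a$ is a row of $A$ or a unit vector.*

*Proof* Append the unit vectors to $A$ as rows. The resulting matrix $\hat A$ still has subdeterminants bounded by $\Delta$. Let $\Gamma$ be the cone of all $g$ with $g_S=0$ such that, for each row $a$ of $\hat A$, we have $ag\ge0$ if $a(z-p)\ge0$, and $ag\le0$ otherwise. This cone is pointed and contains $z-p$.

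Each extreme ray of $\Gamma$ is orthogonal to $n-1$ independent rows of $\hat A$, so it is generated by the integer vector $g$ of their cofactors, up to sign. For every row $a$ of $\hat A$, the number $ag$ is then, up to sign, a determinant of $n$ rows of $\hat A$. Hence $|ag|\le\Delta$.

By Carathéodory's theorem, $z-p=\sum_j\mu_jg_j$ with $\mu_j\ge0$ and at most $n$ such generators. Put

$$z'=z-\sum_j\lfloor\mu_j\rfloor g_j=p+\sum_j(\mu_j-\lfloor\mu_j\rfloor)g_j .$$

Then $|a(z'-p)|\le n\Delta$. For fixed $a$, the numbers $ag_j$ are all nonnegative or all nonpositive, so $az'$ lies between $ap$ and $az$. ∎

## 3 A Proof System for Conflicts

Fix a conflict $(K,v)$ with $v\in\mathbb Z^S$, and let $U=X\setminus S$. We derive a clause $\mathsf{explain}(K,v)$, together with a subset of $K$ called its *core*. There are two rules, depending on whether $K$ has a rational solution extending $v$.

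**Rational conflicts.** Call $T\subseteq C$ a *circuit* for $U$ if the solutions of $\lambda A_{T,U}=0$ form a line spanned by a positive vector. Then $|T|\le n+1$. We scale this vector $\lambda$ to coprime integers.

$$\text{Combine}\quad\frac{a_ix\le b_i\quad(i\in T)}{\sum_{i\in T}\lambda_ia_ix\le\sum_{i\in T}\lambda_ib_i}\quad\textbf{if }T\text{ is a circuit for }U$$

The conclusion mentions only variables of $S$ and is determined by $S$ and $T$. Up to division by an integer, $\lambda$ is the vector of cofactors of $|T|-1$ independent columns of $A_{T,U}$. So the entries of $\lambda$ and of $\sum_i\lambda_ia_i$ are at most $\Delta$ in absolute value.

The set $K$ has a rational solution extending $v$ if and only if $v$ satisfies the conclusion for every circuit $T\subseteq K$. For the nontrivial direction, suppose there is no such solution and put $\beta=b_K-A_{K,S}v$. By Farkas' lemma, the system

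$$\lambda\ge0,\qquad\lambda A_{K,U}=0,\qquad\lambda\beta=-1$$

has a basic solution. On its support $T$, the vectors $(A_{i,U},\beta_i)$ are linearly independent. Thus $T$ is a circuit, and $v$ falsifies its conclusion. In this case $\mathsf{explain}(K,v)$ is that conclusion, and its core is $T$.

**Integer conflicts.** Suppose now that $K$ has a rational solution extending $v$. Choose $J\subseteq U$ indexing a basis of the column space of $A_{K,U}$. After we fix the variables of $S$ to $v$ and those of $U\setminus J$ to zero, $K$ defines a nonempty pointed polyhedron in $\mathbb Q^J$. Choose a vertex of it, and a set $B\subseteq K$ of rows tight at the vertex such that $A_{B,J}$ is square and nonsingular.

Let the vertex move with the assignment. For $u\in\mathbb Q^S$, define $p(u)\in\mathbb Q^n$ and the *slacks* $\sigma_i(u)$ by

$$p_S(u)=u,\qquad p_{U\setminus J}(u)=0,\qquad p_J(u)=A_{B,J}^{-1}(b_B-A_{B,S}u),$$

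$$\sigma_i(u)=b_i-a_ip(u)\qquad(i=1,\dots,m).$$

These affine maps depend only on $(S,B,J)$. Since $p(v)$ is the chosen vertex, $\sigma_i(v)\ge0$ for $i\in K$. The *near rows* are

$$N=\{i\in K:\sigma_i(v)<\tau\}.$$

In this case $\mathsf{explain}(K,v)$ is the conclusion of the following rule, and its core is $N$.

$$\text{Translate}\quad\frac{(K,v)\text{ is a conflict}}{\displaystyle\bigvee_{j\in J}\big(p_j(x_S)-p_j(v)\notin\mathbb Z\big)\ \vee\ \bigvee_{i\in N}\big(\sigma_i(x_S)>\sigma_i(v)\big)}$$

Literals that are constantly false are omitted.

**Example 1** Let $K$ consist of $4y-x\le0$, $x-4y\le1$ and $-y\le0$, with $\Delta=4$ and $\tau=8$. The assignment $x\mapsto1002$ gives a conflict, as it forces $250.25\le y\le250.5$. Taking the first row as $B$, we get $p(x)=(x,x/4)$ and the slacks $0$, $1$ and $x/4$. The third row is not near, and the explanation is $4\nmid x-2$. Keeping the third row would add the literal $x>1002$, and the search could then try $1006,1010,\dots$ without end.

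**Lemma 2** *The clause $\mathsf{explain}(K,v)$ is falsified by $v$ and implied by its core. It can be computed in time polynomial in the sizes of the input and of $v$. Its size is polynomial in the input size alone.*

*Proof* For Combine this follows from the discussion above and linear programming. Consider Translate, whose conclusion is clearly falsified by $v$.

We first show that $(N,v)$ is a conflict. Suppose that a solution $z$ of $N$ extends $v$. Lemma 1, applied to $p(v)$ and $z$, gives a solution $z'$ of $N$ extending $v$. For $i\in K\setminus N$ we have

$$a_iz'\le a_ip(v)+\tau=b_i-\sigma_i(v)+\tau\le b_i .$$

So $z'$ solves $K$, contradicting that $(K,v)$ is a conflict.

Now suppose that a solution $z$ of $N$ falsifies the clause, and let $u=z_S$. Then $g=p(u)-p(v)$ is an integer vector, and $z-g$ extends $v$. For $i\in N$ we have

$$a_i(z-g)=a_iz+\sigma_i(u)-\sigma_i(v)\le b_i .$$

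This contradicts that $(N,v)$ is a conflict. Hence $N$ implies the clause.

The sets $J$ and $B$ are found by Gaussian elimination and linear programming. Let $\delta=|\det A_{B,J}|\le\Delta$. By Cramer's rule, $\delta p_j$ and $\delta\sigma_i$ have integer coefficients of polynomial size. Given $B$, $J$ and $N$, the clause depends on $v$ only through the residues of $\delta p_j(v)$ modulo $\delta$ and the integers $\delta\sigma_i(v)\in[0,\delta\tau)$, $i\in N$. This gives the size bound. ∎

We next sort explanations into finitely many classes. Let $\Lambda$ be the lattice of all $w\in\mathbb Z^S$ with $A_{B,S}w\in A_{B,J}\mathbb Z^J$. It is the kernel of a homomorphism into a group of order $|\det A_{B,J}|$, so it has at most $\Delta$ cosets. For $u,v\in\mathbb Z^S$, the vector $p(u)-p(v)$ is integral exactly when $u-v\in\Lambda$.

**Definition 2 (Type)** The *type* of a Combine explanation is $(S,T)$. The type of a Translate explanation consists of $(S,B,J)$, the coset $v+\Lambda$, and the truth values of $\sigma_i(v)\ge c$ for all $i\in\{1,\dots,m\}$ and $c\in\{0,\dots,\tau\}$.

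**Lemma 3** *If the explanations of $(K,v)$ and $(K',v')$ have the same type, then $v'$ falsifies $\mathsf{explain}(K,v)$. The number of types is at most*

$$\Phi=\big((m+1)(\tau+2)\big)^{n+1}.$$

*Proof* For Combine the two explanations coincide. For Translate, $v'-v\in\Lambda$, so $p(v')-p(v)$ is integral and the first group of literals is false at $v'$. It also follows that $\sigma_i(v')-\sigma_i(v)\in\mathbb Z$. For a near row $i$ of $(K,v)$ we have $0\le\sigma_i(v)<\tau$, so equality of the truth values gives $\lfloor\sigma_i(v')\rfloor=\lfloor\sigma_i(v)\rfloor$. Hence $\sigma_i(v')=\sigma_i(v)$, and the second group is false too.

There are at most $2^n(m+1)^{n+1}$ Combine types. For Translate, fix $S$ with $|S|=s$. The number of pairs $(B,J)$ is at most

$$\sum_r\binom mr\binom{n-s}r=\binom{m+n-s}{n-s}\le(m+1)^{n-s}.$$

Each pair has at most $\Delta$ cosets. By (1), it has at most $(m(\tau+1)+1)^s\le(m+1)^s(\tau+1)^s$ vectors of truth values. Summing over $S$ gives at most $\Delta(m+1)^n(\tau+2)^n$ Translate types. The total is at most $(\Delta+1)(m+1)^{n+1}(\tau+2)^n\le\Phi$. ∎

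## 4 The Abstract Search Procedure

### 4.1 Main procedure

A state is a pair $\langle M,L\rangle$. The *trail* $M$ is a sequence of assignments $x\mapsto t$ to distinct variables, which we also read as a partial assignment. The set $L$ holds the learned clauses with their cores. The initial state is $\langle[\,],\emptyset\rangle$. A *conflict on $M$* is a conflict $(K,v)$ in which $v$ is the restriction of $M$ to some set of variables.

| Rule | Transition | Condition |
|---|---|---|
| Decide | $\langle M,L\rangle\Longrightarrow\langle[M,x\mapsto t],L\rangle$ | $x$ is unassigned, and $[M,x\mapsto t]$ falsifies nothing in $C\cup L$ |
| Sat | $\langle M,L\rangle\Longrightarrow\langle M,\mathsf{sat}\rangle$ | $M$ assigns every variable |
| Backjump | $\langle M,L\rangle\Longrightarrow\langle M',L\cup\{E\}\rangle$ | $E$ explains a conflict on $M$, and $M'$ is any prefix of $M$ that does not falsify $E$ |
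| Unsat | $\langle M,L\rangle\Longrightarrow\mathsf{unsat}$ | the explanation of a conflict on $M$ has no variables |
| Forget | $\langle M,L\rangle\Longrightarrow\langle M,L\setminus\{E\}\rangle$ | $E\in L$ is not protected |

The clause learned by Backjump has *level* $|M'|$. It is *protected* until a later Backjump leaves a trail shorter than this level. Since $M$ falsifies $E$, the prefix $M'$ is proper and the level is less than $n$. Choosing $M'=[\,]$ is a restart. We call applications of Backjump and Unsat *conflict steps*.

**Theorem 1 (Soundness)** *Every learned clause is implied by $C$. If a derivation reaches $\langle M,\mathsf{sat}\rangle$, then $M$ solves $C$. If it reaches $\mathsf{unsat}$, then $C$ has no solution.*

*Proof* The first claim follows from Lemma 2. A trail becomes total only through Decide, which checks all rows. An explanation without variables is false, and it is implied by $C$. ∎

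### 4.2 Finding conflicts

The rules accept any conflict, so a solver may find conflicts by any sound and terminating reasoning, including limited bound propagation and the cutting planes of [13]. Two simple tests are always available. Call a value $t$ *admissible* for an unassigned variable $y$ if Decide can add $y\mapsto t$. A state in which some unassigned variable has no admissible value is a *dead end*.

**Lemma 4** *Let $y$ be unassigned in a reachable state $\langle M,L\rangle$.*

*(a) Let $F\subseteq C\cup L$ be such that, for every $t$, the trail $[M,y\mapsto t]$ falsifies a member of $F$. Let $K$ consist of the rows in $F$ and the rows in the cores of its learned clauses. Let $v$ be the restriction of $M$ to the variables of $F$. Then $(K,v)$ is a conflict.*

*(b) Suppose that no rational solution of $C$ extends $M$, or that $p$ is such a solution and no integer $t$ with $|t-p_y|\le\tau$ is admissible. Then $(C,M)$ is a conflict.*

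*Proof* (a) A solution $z$ of $K$ satisfies $F$ by Lemma 2. If it extended $v$, it would falsify the member of $F$ that excludes $t=z_y$.

(b) The first case is immediate. In the second, suppose that a solution $z$ of $C$ extends $M$. Lemma 1 gives a solution $z'$ extending $M$ with $|z'_y-p_y|\le\tau$. It satisfies $L$ as well, so $z'_y$ is admissible, a contradiction. ∎

Part (a) plays the role of the conflicting cores of [13]. Part (b) makes the search effective. For any chosen $y$, one linear program and at most $2\tau+1$ evaluations of $C\cup L$ produce an admissible value or a conflict. This test is pseudo-polynomial in $\Delta$. It does not oblige the solver to decide a value close to $p_y$.

### 4.3 Termination

**Theorem 2 (Termination)** *For every problem $C$, every derivation from the initial state is finite. It has at most $\Phi=((m+1)(n\Delta+2))^{n+1}$ conflict steps if it does not use Forget, and at most $(\Phi+1)^n$ in general.*

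*Proof* In every reachable state $\langle M,L\rangle$, the trail falsifies no clause of $L$. Decide checks this explicitly. Backjump checks it for the new clause, and shortening the trail preserves it for the old ones. Forget preserves it trivially.

Consider a conflict step with conflict $(K',v')$. Suppose that its explanation has the same type as a clause $E\in L$. By Lemma 3, $v'$ falsifies $E$. Then so does $M$, contrary to the invariant. Hence each conflict step produces a type not present in $L$. In particular, the clauses of $L$ have distinct types and $|L|\le\Phi$. Without Forget, no type is produced twice, which gives the first bound.

In general, let $c_j\le\Phi$ be the number of protected clauses of level $j$. Decide and Forget do not change the vector $(c_0,\dots,c_{n-1})$. A Backjump to a trail of length $j$ preserves $c_0,\dots,c_{j-1}$ and increases $c_j$, so the vector increases lexicographically. There are therefore at most $(\Phi+1)^n-1$ applications of Backjump, and at most one of Unsat.

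Finally, at most $n$ decisions can be made without an intervening Backjump, and each application of Forget removes a clause added by an earlier Backjump. So the derivation is finite. ∎

**Theorem 3 (Completeness)** *Every maximal derivation from the initial state ends with a solution if $C$ is satisfiable, and in $\mathsf{unsat}$ otherwise.*

*Proof* By Theorems 1 and 2, it suffices to show that some rule applies in every reachable state $\langle M,L\rangle$. If $M$ is total, Sat applies. Otherwise, by Lemma 4, either Decide applies or there is a conflict on $M$. If its explanation has a variable, Backjump to the empty trail applies. If not, Unsat applies. ∎

## 5 A Lower Bound

Better explanations can reduce the exponent in Theorem 2 only slightly. An *explanation function* is any method that, given a conflict $(K,v)$, returns a clause over $X$ that is implied by $C$ and falsified by $v$. Clauses are as in Section 2, so divisibility constraints occur only negated. There is no limit on their size or on the time spent computing them. For such a function we take all cores to be $C$.

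**Theorem 4 (Lower Bound)** *Let $d\ge1$, let $k=2^d$, and let $q$ be an odd prime. There is a satisfiable problem with $n=k+d+2$ variables and $m=4k+2d+2$ rows with the following property. For every explanation function, some derivation that never forgets, and that backjumps only at dead ends, has at least $((q-1)/2)^k$ conflict steps.*

*If $q\ge\max(7,2^k)$, then $\Delta=q^{2d+4}$ bounds the subdeterminants, and this number is at least $\Delta^{k/(4d+8)}=\Delta^{\Omega(n/\log n)}$.*

For these problems, with this $\Delta$, Theorem 2 gives $\Phi=\Delta^{O(n)}$.

*Proof* The variables are $t_c$ for $c\in\{0,1\}^d$, together with $z_1,\dots,z_d$, $w$ and $y$. Let

$$h_c(z)=\sum_{j:\,c_j=0}z_j+\sum_{j:\,c_j=1}(1-z_j),$$

which is the Hamming distance from $c$ when $z\in\{0,1\}^d$. The rows are

$$0\le t_c\le q^2-1,\qquad 0\le z_j\le1,\qquad 0\le w-qy\le\tfrac{q-1}2,$$

$$-q^2h_c(z)\le w-t_c\le q^2h_c(z).$$

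Choosing $z=c$ forces $w=t_c$, and then the rows in the last line hold for all other indices. So a point $t\in\{0,\dots,q^2-1\}^k$ extends to a solution if and only if $t\notin G^k$, where

$$G=\{a\in\{0,\dots,q^2-1\}: a\bmod q>\tfrac{q-1}2\},\qquad|G|=\tfrac{q(q-1)}2 .$$

We claim that an implied clause over the variables $t_c$ is falsified by at most $q^k$ points of $G^k$. We use the pigeonhole argument for collinear lattice points [17]. Let $Y$ be the set of points of $\{0,\dots,q^2-1\}^k$ that falsify the clause. Then $Y\subseteq G^k$. If $Y$ is nonempty, it is the intersection of a convex set with a coset of a subgroup $H\subseteq\mathbb Z^k$.

Suppose $|Y|>q^k$. Since $|H/qH|\le q^k$, the set $Y$ contains points $t$ and $t+qg$ with $0\ne g\in H$. By convexity, it contains $t+jg$ for all $j\in\{0,\dots,q\}$. Choose $c$ with $g_c\ne0$. From $|qg_c|<q^2$ we see that $g_c$ is invertible modulo $q$. So some $t_c+jg_c$ is divisible by $q$ and lies outside $G$. This contradiction proves the claim.

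Now use the following strategy. While some $t\in G^k$ falsifies no learned clause, decide the variables $t_c$ accordingly. Continue deciding until a dead end is reached, which must happen because no solution extends $t$. Then backjump to the empty trail. This is possible because $C$ is satisfiable, so the explanation has a variable. By the claim, the loop runs at least $|G|^k/q^k=((q-1)/2)^k$ times.

It remains to bound the subdeterminants. The columns of $t_c$, $w$, $y$ and $z_j$ have Euclidean norms at most $2$, $\sqrt{2k+2}$, $\sqrt2\,q$ and $q^2\sqrt{2k+2}$, respectively. We have $2k+2\le2^{d+2}$ and $(d+1)(d+2)+1\le4k$. For $q\ge2^k$, Hadamard's inequality therefore bounds every subdeterminant by

$$2^{k+1/2}(2k+2)^{(d+1)/2}q^{2d+1}\le2^{3k}q^{2d+1}\le q^{2d+4}.$$

For $q\ge7$ we have $((q-1)/2)^k\ge q^{k/2}=\Delta^{k/(4d+8)}$. ∎

**Corollary 1** *For infinitely many $n$ there are problems with $n$ variables, $O(n)$ rows and matrix entries in $\{0,\pm1,\pm2\}$ on which every explanation function admits a derivation without Forget that has $2^{\Omega(n^2/\log n)}$ conflict steps. With $\mathsf{explain}$ and $\Delta=(2n)^n$, every such derivation has $2^{O(n^2\log n)}$ conflict steps.*

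*Proof* Let $\ell=\lceil k/d\rceil+1$, and choose a prime $q$ with $2^\ell<q<2^{\ell+1}$. For each $u\in\{y,z_1,\dots,z_d\}$, put $u^{(0)}=u$ and add variables $u^{(i)}=2u^{(i-1)}$ for $1\le i\le2\ell+1$. Write $qy$ and $q^2z_j$ as sums of these variables, using binary expansions. The problem now has $\Theta(k)$ variables and rows, and the same points $t$ extend to solutions. The strategy above gives at least $((q-1)/2)^k\ge2^{k^2/d}$ conflict steps. The upper bound is Theorem 2. ∎

## 6 Mixed Problems

We now let some variables range over $\mathbb Q$. The rows remain non-strict. Assignments, solutions, conflicts and implications respect the sorts of the variables. Clauses may contain strict inequalities and the terms $\lfloor x\rfloor$ and $\{x\}=x-\lfloor x\rfloor$. As in [19], we treat integer and fractional parts separately.

Call rational vectors $f,f'\in[0,1)^S$ *similar* if $c\cdot(1,f)$ and $c\cdot(1,f')$ have the same sign for every integer vector $c$ with $\|c\|_1\le2\tau$.

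**Lemma 5** *Let $u+f$ and $u+f'$ be partial assignments, where $u\in\mathbb Z^S$ and $f,f'$ are similar. Then $(K,u+f)$ is a conflict if and only if $(K,u+f')$ is.*

*Proof* Fix any values for the unassigned integer variables, and let $W$ be the set of unassigned rational variables. The circuit criterion of Section 3 did not use integrality of the assignment. So $K$ can be solved for $W$ exactly when the conclusions of all circuits $T\subseteq K$ for $W$ hold. After substitution, each conclusion has the form $c'f\le e$, with $c'$ and $e$ integral and $\|c'\|_1\le\tau$. If $|e|>\tau$, its truth value does not depend on $f$. Otherwise it is the same for $f$ and $f'$ by similarity. ∎

Similarity involves exponentially many conditions. We obtain a short sufficient condition from the decomposition of Frank and Tardos [9]. It rests on the following result [14, (1.39)]. Given $\alpha\in\mathbb Q^e$ and a rational $0<\varepsilon<1$, one can find in polynomial time $q\in\mathbb Z$ and $g\in\mathbb Z^e$ with

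$$\|q\alpha-g\|_\infty\le\varepsilon,\qquad1\le q\le Q:=2^{e(e+1)/4}\varepsilon^{-e}. \tag{2}$$

**Lemma 6** *Given $f$, one can compute in polynomial time a conjunction $P_f$ of linear inequalities that holds at $f$ and whose solutions in $[0,1)^S$ are all similar to $f$. Its size is polynomial in $n$ and $\log\Delta$. At most $2^{O(n^4)}\Delta^{O(n^3)}$ different conjunctions arise.*

*Proof* Put $e=|S|+1$ and $\varepsilon=1/(2\tau+1)$. For $w\in\mathbb Q^e$ we define a conjunction $R_w(\xi)$ recursively. If $w=0$, it is $\xi=0$. Otherwise choose $j$ with $|w_j|=\|w\|_\infty$, let $\eta$ be the sign of $w_j$, and apply (2) to $w/|w_j|$. With $\rho(\xi)=q\xi-\eta\xi_jg$, set

$$R_w(\xi)\ \equiv\ \eta\xi_j>0\ \wedge\ \|\rho(\xi)\|_\infty\le\varepsilon\eta\xi_j\ \wedge\ R_{\rho(w)}(\rho(\xi)).$$

Since $\varepsilon<1$, we have $g_j=\eta q$, and $g_i=0$ whenever $w_i=0$. So $\rho(w)$ has smaller support than $w$, and the recursion has at most $e$ steps. By induction, $R_w(w)$ holds.

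Let $c$ be integral with $\|c\|_1\le2\tau$. For any solution $\xi$ of $R_w$ with $w\ne0$,

$$q\,c\cdot\xi=\eta\xi_j\,(c\cdot g)+c\cdot\rho(\xi),\qquad|c\cdot\rho(\xi)|<\eta\xi_j .$$

Thus $c\cdot\xi$ has the sign of $c\cdot g$ if this integer is nonzero, and the sign of $c\cdot\rho(\xi)$ otherwise. By induction, the sign is the same for all solutions $\xi$. We can therefore take $P_f(f')\equiv R_{(1,f)}(1,f')$.

This conjunction is determined by at most $e$ tuples $(j,\eta,q,g)$ with $\|g\|_\infty\le q\le Q$, and $\log Q=O(n^2+n\log\Delta)$. The bounds on size and number follow. Each map $\rho$ has integer coefficients of polynomial size, so the computation takes polynomial time. ∎

Combine is unchanged. For Translate, compute $B$, $J$, $p$, $\sigma_i$ and $N$ at $v$ as before, and conclude

$$\neg P_{\{v\}}(\{x_S\})\ \vee\ \bigvee_{j\in J}\big(p_j(\lfloor x_S\rfloor)-p_j(\lfloor v\rfloor)\notin\mathbb Z\big)\ \vee\ \bigvee_{i\in N}\big(\sigma_i(\lfloor x_S\rfloor)>\sigma_i(\lfloor v\rfloor)\big). \tag{3}$$

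**Theorem 5 (Mixed Problems)** *For mixed problems with non-strict rows, and with (3) as the conclusion of Translate, Lemma 2 and Theorems 1–3 hold with $\Phi$ replaced by $2^{O(n^4)}\Delta^{O(n^3)}(m+1)^{n+1}$. An applicable rule can be computed in every reachable non-final state.*

*Proof* Clearly $v$ falsifies (3). Suppose that another assignment $v'$ to $S$ does too, and put $v''=\lfloor v'\rfloor+\{v\}$. Since $p$ and $\sigma_i$ are affine, $p(v'')-p(v)$ is integral and $\sigma_i(v'')\le\sigma_i(v)$ for $i\in N$. The proof of Lemma 2 moves solutions only by integer vectors, so it respects sorts and shows that $(N,v'')$ is a conflict. By Lemmas 5 and 6, so is $(N,v')$. Hence $N$ implies (3).

By the Schur complement formula, each variable coefficient of $\sigma_i$ is zero or, up to sign, a subdeterminant of $A$ divided by $\det A_{B,J}$. So $|\sigma_i(v)-\sigma_i(\lfloor v\rfloor)|\le\tau$, and

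$$-\tau\le\sigma_i(\lfloor v\rfloor)<2\tau\qquad(i\in N).$$

With Lemma 6, the time and size bounds follow as in Lemma 2.

Let the type of (3) consist of $(S,B,J)$, the conjunction $P_{\{v\}}$, the coset $\lfloor v\rfloor+\Lambda$, and the truth values of $\sigma_i(\lfloor v\rfloor)\ge c$ for all rows $i$ and integers $-\tau\le c\le2\tau$. Suppose that the explanation of $(K',v')$ has the same type. Then $\{v'\}$ satisfies $P_{\{v\}}$. The proof of Lemma 3, applied to $\lfloor v\rfloor$ and $\lfloor v'\rfloor$, shows that the other literals of (3) are false at $v'$. The same count as before gives at most

$$2^{O(n^4)}\Delta^{O(n^3)}\cdot\Delta(m+1)^n(3\tau+2)^n$$

such types. Lemma 4(a) and the proofs of Theorems 1–3 now apply unchanged.

It remains to find an applicable rule. For an integer variable $y$, the test of Lemma 4(b) still works. For a rational variable $y$, let $D$ be a common denominator of the values on the trail. If no rational solution of $C$ extends $M$, we have a conflict. Otherwise let $p$ be one, and test the finitely many $t$ with $|t-p_y|\le\tau+1$ and denominator at most $\Delta D$.

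If a solution extends $M$, one of these values is admissible. Indeed, take $z'$ from Lemma 1, fix its integer and assigned variables, and restrict each remaining variable $x_l$ to $[\lfloor z'_l\rfloor,\lfloor z'_l\rfloor+1]$. A vertex of the resulting nonempty polytope is a solution. Its $y$-coordinate is within $\tau+1$ of $p_y$, and has denominator at most $\Delta D$ by Cramer's rule. So if all the tests fail, $(C,M)$ is a conflict. ∎

## 7 Conclusion

For conjunctions of linear inequalities, conflict-driven search over unbounded variables can terminate without a variable order or a layered strategy. It is enough to discard the rows far from one rational vertex and to exclude the integer translations that do not loosen the remaining rows. This gives short implied clauses and a singly exponential number of conflicts under every strategy.

Several questions remain. Our upper and lower exponents differ by a factor $O(\log n)$, and the lower bound does not cover clauses with positive divisibility literals or floor terms. We have not treated inputs with Boolean structure. We have also not implemented the calculus, and its practical behavior will depend on the quality of the available bound $\Delta$.
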